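# Short proofs for private estimation and sequential testing of collision probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busa-Fekete and Syed (2025) showed that the collision probability of a discrete distribution can be estimated to error $\varepsilon$ under $(\alpha,\beta)$-local differential privacy, $\alpha\le1$, from one bit per user and $\tilde O\big(\frac{\log(1/\beta)}{\alpha^2\varepsilon^2}\big)$ users. We give a short proof of their theorem, in its relative error form, for the same mechanism and with a smaller constant. The server's statistic has an explicit moment generating function, and two of its Taylor coefficients replace the entire variance calculation. A variant of the mechanism has an even shorter analysis, achieves $\beta=0$, and saves the factor $\log(1/\beta)$. We also give a short proof of their guarantee for sequential testing.

## 1 INTRODUCTION

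Two independent draws from a distribution $\mathbf p=(p_1,\dots,p_k)$ are equal with probability
$$C(\mathbf p)=\sum_{x=1}^k p_x^2 .$$
This *collision probability* is a standard measure of concentration, known in ecology as the Simpson index and in data streams as the second frequency moment.

Busa-Fekete and Syed (2025), henceforth BS, gave a locally private estimator of $C(\mathbf p)$ whose sample complexity for additive error is nearly optimal and does not depend on $k$. Users report one-bit hashes of their samples, and the server compares all pairs of bits within each group of users. The pairs overlap, and handling the resulting dependence is the main work in the accuracy proof.

Most of that work can be avoided. Once the hash function is fixed, the bits in a group are independent tosses of a single coin. The bias of the coin is a weighted sum of independent random signs. Both layers of randomness can therefore be averaged out exactly, in one line each.

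### 1.1 Our contributions

**Private estimation:** We reprove the main result of BS, namely their Theorems 1 and 2 and Corollary 1. The new ingredient is identity (1) below, from which the mean and exact variance of each group's estimate can be read off.

**Pure privacy:** Conditioning on the hash function also gives a few-line analysis of a mechanism that satisfies $(\alpha,0)$-local differential privacy. It uses a fixed number of users, smaller by a factor of order $\log(1/\beta)$.

**Sequential testing:** We reprove the other headline guarantee of BS, their Theorem 5, by a standard reverse martingale argument. The product $\log\log\frac1\varepsilon\cdot\log\frac1\delta$ in their bound becomes a sum.

All proofs are in the supplementary material, and none uses a lemma of BS. Apart from the inequalities of Chebyshev and Jensen, they rely only on Hoeffding's inequality and, for the tester, Doob's inequality. We do not revisit the lower bounds or the private sequential testers of BS.

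## 2 RELATED WORK

The estimator of BS builds on the sketch of Alon, Matias and Szegedy (1999), which squares a sum of random signs and takes a median of means. In the non-interactive local model, Butucea and Issartel (2021) and Ghazi et al. (2023) obtained sample complexity $1/(\alpha^2\varepsilon^2)$ up to factors polylogarithmic in $k$. Bravo-Hermsdorff et al. (2022) obtained $O(1/(\alpha^4\varepsilon^2))$ using a shared hash function. More recently, Issartel (2026) proved lower bounds for locally private estimation of power sums, and Skórski (2026) proved sharp concentration bounds for collision counts without privacy. We know of no proof of the theorem of BS other than the original.

The tester of BS monitors a U-statistic. It is classical that U-statistics are reverse martingales (Berk, 1966), and that their tails can be bounded by passing to disjoint pairs (Hoeffding, 1963). Manole and Ramdas (2023) developed a general method that combines reverse martingales with geometric epochs to obtain time-uniform bounds. Our analysis of the tester is an instance of their method.

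## 3 PRELIMINARIES

We write $C=C(\mathbf p)$ and $[k]=\{1,\dots,k\}$. Logarithms are natural. Throughout, $\alpha>0$, $\beta,\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Bounds written in asymptotic notation assume $\beta,\delta\le\frac12$.

In **private estimation**, each user holds an independent sample from $\mathbf p$, and a server estimates $C$ from their messages. The mechanism is *$(\alpha,\beta)$-locally differentially private* if its transcript $T$, which includes all shared randomness, satisfies
$$\Pr_{\mathbf x}[T\in\mathcal O]\le e^\alpha\Pr_{\mathbf x'}[T\in\mathcal O]+\beta$$
for every set $\mathcal O$ and all inputs $\mathbf x,\mathbf x'$ that differ in one user's sample. Its *sample complexity* is the expected number of participating users.

In **sequential testing**, an algorithm knows $c_0\in[0,1]$ and reads samples one by one. If $C=c_0$, it should run forever. If $|C-c_0|\ge\varepsilon$, it should reject quickly, although it does not know $\varepsilon$. Each requirement may fail with probability $\delta$.

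Both mechanisms below take a relative error parameter $\eta\in(0,1]$, which BS call $\varepsilon_{\rm rel}$. We use their parameter values, rounded up to integers:
$$\theta=\frac{e^\alpha-1}{e^\alpha+1},\qquad r=\Big\lceil\frac6{\theta^2}\log\frac4\beta\Big\rceil,\qquad a=\Big\lceil8\log\frac1\delta\Big\rceil,\qquad b=\Big\lceil\frac{20}{\eta^2}\Big\rceil,\qquad g=ab .$$
The *median of means* of $g$ numbers is obtained by splitting them into $a$ blocks of size $b$ and taking a median of the block averages. As in BS, a *random hash function* assigns an independent uniform sign in $\{-1,+1\}$ to each input.

## 4 PRIVATE ESTIMATION

We begin by recalling the mechanism. Each user hides their sample by hashing it together with a private random *salt*.

> **Mechanism 1** (BS), with expected number of users $n$.
> 1. Let $m=n/g$. The server forms $g$ groups of users with independent $\mathrm{Poisson}(m)$ sizes, and publishes a random hash function $h$.
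> 2. A user in group $j$ who holds $x$ picks a private uniform salt $s\in[r]$ and sends the bit $h(j,s,x)$.
> 3. The server adds up the bits of group $j$ to get $V_j$, and sets $C_j=r(V_j^2-m)/m^2$.
> 4. The output $\hat C$ is the median of means of $C_1,\dots,C_g$.

**Theorem 1.** *Mechanism 1 is $(\alpha,\beta)$-locally differentially private.*

**Theorem 2.** *Mechanism 1 has sample complexity $n$. For any $B\in[C,1]$, if $n\ge3gr/B$ then $|\hat C-C|\le\eta B$ with probability at least $1-\delta$. In particular, taking $B=C$, relative error $\eta$ is achieved once*
$$n\ge\Omega\left(\Big(\frac{e^\alpha+1}{e^\alpha-1}\Big)^2\,\frac{\log\frac1\beta\,\log\frac1\delta}{C\,\eta^2}\right).$$

**Corollary 1.** *Let $\alpha\le1$. Mechanism 1 achieves $|\hat C-C|\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases:*

*(i) $\eta=\varepsilon/C\le1$ and $n\ge\Omega\big(C\log\frac1\beta\log\frac1\delta\,/(\alpha^2\varepsilon^2)\big)$;*

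*(ii) $\eta=\varepsilon$ and $n\ge\Omega\big(\log\frac1\beta\log\frac1\delta\,/(\alpha^2\varepsilon^2)\big)$.*

Case (i) is the corollary stated by BS. In case (ii), the parameters can be set without knowing $C$.

### 4.1 Pure privacy

The salts serve only to keep the bias of each user's bit within $[-\theta,\theta]$, which they do with high probability. Randomized response (Warner, 1965) does so with certainty.

> **Mechanism 2**, with at most $n$ users.
> 1. Let $m=\lfloor n/(2g)\rfloor$. The server forms $g$ groups, each made of two halves of $m$ users, and publishes a random hash function $h$.
> 2. A user in group $j$ who holds $x$ sends $h(j,x)$ with probability $\frac{1+\theta}2$, and $-h(j,x)$ otherwise.
> 3. The server averages the bits in the two halves of group $j$ to get $Y_j$ and $Y_j'$, and sets $C_j=Y_jY_j'/\theta^2$.
> 4. The output $\hat C$ is the median of means of $C_1,\dots,C_g$.

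**Theorem 3.** *Mechanism 2 is $(\alpha,0)$-locally differentially private. For any $B\in[C,1]$, if $n\ge4g/(\theta^2B)$ then $|\hat C-C|\le\eta B$ with probability at least $1-\delta$.*

Thus Mechanism 2 meets the error guarantees of Theorem 2 and Corollary 1 with the factor $\log\frac1\beta$ deleted.

### 4.2 Comparison to previous work

BS prove accuracy by conditioning on the histogram of (salt, sample) pairs. Their variance bound has five steps:

1. splitting the Poisson sample into $rk$ independent counts;
2. importing the mean and variance analysis of Alon, Matias and Szegedy (1999);
3. applying the law of total variance;
4. substituting formulas for Poisson moments up to order four;
5. expanding and regrouping a double sum over pairs of counts.

We condition on the hash function instead, and one generating function replaces all five steps. Ignoring rounding, as BS do, our condition for relative error is $n\ge480\,r\log\frac1\delta/(\eta^2C)$, where their proof has the constant $1280$. The median-of-means step is part of the mechanism and is analyzed in the usual way. Our proof of Theorem 1 is a condensed form of their argument.

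The components of Mechanism 2 are known. Applying randomized response to a shared random bipartition is the RAPTOR mechanism, which Acharya et al. (2019) introduced for distribution testing. Multiplying two sketches is the join size estimator of Alon et al. (2002), which Zhang, Liu and Yin (2024) adapted to local privacy. Ghazi et al. (2023) also multiply two separately privatized averages. For $m=1$, our $C_j$ is the one-bit pair statistic of Bravo-Hermsdorff et al. (2022). Theorem 3 shows that enlarging their pairs to groups of order $1/\alpha^2$ users improves their $1/\alpha^4$ to $1/\alpha^2$.

## 5 SEQUENTIAL TESTING

The tester compares the collision frequency among the first $i\ge2$ samples with a shrinking threshold:
$$U_i=\binom i2^{-1}\sum_{1\le j<l\le i}\mathbf 1\{x_j=x_l\},\qquad \tau_i=3.2\sqrt{\frac{\log\log i+0.72\log(20.8/\delta)}{i}} .$$

> **Algorithm 3** (BS). Read $x_1,x_2,\dots$ and reject at the first $i\ge2$ for which $|U_i-c_0|>\tau_i$.

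The pseudocode in BS subtracts $2(i-1)c_0$ at step $i$, which would give the statistic $U_i-2c_0$. Their proof makes clear that $U_i-c_0$ is intended.

**Theorem 4.** *If $C=c_0$, then with probability at least $1-\delta$ Algorithm 3 never rejects. If $|C-c_0|\ge\varepsilon$, then with probability at least $1-\delta$ it rejects after at most*
$$\Big\lceil\frac{250}{\varepsilon^2}\Big(\log\log\frac{16}\varepsilon+\log\frac1\delta\Big)\Big\rceil$$
*samples.*

### 5.1 Comparison to previous work

BS split $U_i-C$ into a degenerate part and a linear part, construct a forward martingale for each, and apply the confidence sequence of Howard et al. (2021) to both. Read backwards in time, $U_i$ is already a martingale, so neither the decomposition nor the confidence sequence is needed.

## 6 CONCLUSIONS AND FUTURE WORK

Fixing the hash function reduces the private estimator of BS to tosses of one coin per group. This gives a short proof of their theorem and shows that approximate privacy is not needed for it. Both mechanisms depend on shared randomness. Our arguments do not decide whether a non-interactive mechanism can achieve the same rate, independent of $k$, without it.

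## References

- J. Acharya, C. Canonne, C. Freitag and H. Tyagi (2019). Test without trust: Optimal locally private distribution testing. *AISTATS*. arXiv:1808.02174.
- N. Alon, P. Gibbons, Y. Matias and M. Szegedy (2002). Tracking join and self-join sizes in limited storage. *J. Comput. Syst. Sci.* 64.
- N. Alon, Y. Matias and M. Szegedy (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.
- R. Berk (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
- G. Bravo-Hermsdorff, R. Busa-Fekete, M. Ghavamzadeh, A. Muñoz Medina and U. Syed (2022). Private and communication-efficient algorithms for entropy estimation. *NeurIPS*. Corrected version: arXiv:2305.07751.
- R. Busa-Fekete and U. Syed (2025). Near-optimal algorithms for private estimation and sequential testing of collision probability. *AISTATS*. arXiv:2504.13804.
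- C. Butucea and Y. Issartel (2021). Locally differentially private estimation of functionals of discrete distributions. *NeurIPS*.
- R. Durrett (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon (2023). On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- Y. Issartel (2026). Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063.
- T. Manole and A. Ramdas (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* 69. arXiv:2103.09267.
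- M. Skórski (2026). Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581.
- S. Warner (1965). Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60.
- M. Zhang, X. Liu and L. Yin (2024). Sketches-based join size estimation under local differential privacy. arXiv:2405.11419.

---

# Supplementary material

## A Proof of Theorem 1

Fix the grouping, which is independent of $h$ and of the input. Suppose that one user, in group $j$, changes their sample from $x$ to $x'$. Given $h$, the users' bits are independent, and a user in group $j$ who holds $x$ sends $v\in\{-1,+1\}$ with probability
$$\frac{1+v\mu_x}2,\qquad\text{where }\mu_x=\frac1r\sum_{s=1}^r h(j,s,x).$$
Call $h$ *good* if $|\mu_x|,|\mu_{x'}|\le\theta$. Given a good $h$, the probability of each transcript changes by a factor of at most $\frac{1+\theta}{1-\theta}=e^\alpha$. By Hoeffding's inequality, $h$ fails to be good with probability at most $4e^{-r\theta^2/2}\le\beta$. The law of $h$ does not depend on the input, so averaging over $h$ proves the theorem. ∎

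## B Proof of Theorem 2

The expected number of users is $gm=n$. The $C_j$ are independent, because different groups have independent sizes, different users and different hash inputs. By Lemma 1 (median of means, Section F), it suffices to show that $\mathrm E[C_j]=C$ and $\mathrm{Var}[C_j]\le5B^2$.

Fix $j$ and write $V=V_j$. A user hashes the pair $z=(s,x)$ with probability $q_z=p_x/r$, and $\sum_zq_z^2=C/r$. Given $h$, the bits of the group are i.i.d. signs with mean $\mu=\sum_zq_z\,h(j,z)$, and their number $N$ is $\mathrm{Poisson}(m)$. A sign $v$ satisfies $e^{tv}=\cosh t+v\sinh t$, and $\mathrm E[y^N]=e^{m(y-1)}$. Hence
$$\mathrm E[e^{tV}\mid h]=e^{m(\cosh t-1)}\,e^{m\mu\sinh t}.$$
Averaging over the independent signs $h(j,z)$ gives
$$\log\mathrm E[e^{tV}]=m(\cosh t-1)+\sum_z\log\cosh(mq_z\sinh t).\tag{1}$$

Up to terms of order six, $\cosh t-1=\frac{t^2}2+\frac{t^4}{24}$, $\;\log\cosh y=\frac{y^2}2-\frac{y^4}{12}$ and $\sinh^2t=t^2+\frac{t^4}3$. So (1) equals $\kappa_2\frac{t^2}2+\kappa_4\frac{t^4}{24}+O(t^6)$, where
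$$\kappa_2=m+\frac{m^2C}r,\qquad \kappa_4=m+\frac{4m^2C}r-2m^4\sum_zq_z^4\;\le\;4\kappa_2 .$$
Exponentiating shows that $\mathrm E[V^2]=\kappa_2$ and $\mathrm E[V^4]=3\kappa_2^2+\kappa_4$. The first equality says that $\mathrm E[C_j]=C$.

For the variance, put $D=m^2B/r$. The hypothesis $m\ge3r/B$ gives $D\ge3m\ge9$, so $\kappa_2\le m+D\le\frac43D$. Therefore
$$\mathrm{Var}[V^2]=2\kappa_2^2+\kappa_4\le\frac{32}9D^2+\frac{16}3D\le5D^2 .$$
Multiplying by $r^2/m^4$ gives $\mathrm{Var}[C_j]\le5B^2$. ∎

## C Proof of Corollary 1

For $\alpha\le1$ we have $e^\alpha-1\ge\alpha$ and $e^\alpha+1\le4$, so $\theta\ge\alpha/4$. Apply Theorem 2 with $B=C$ in case (i), and with $B=1$ in case (ii). ∎

## D Proof of Theorem 3

For every $h$ and every sample, each value of a user's bit has probability $\frac{1\pm\theta}2$. Changing one sample therefore changes the probability of a transcript by a factor of at most $\frac{1+\theta}{1-\theta}=e^\alpha$.

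For accuracy, put $c=\theta^2B\le1$, so that $m\ge\lfloor2/c\rfloor\ge1/c$. Given $h$, the averages $Y_j$ and $Y_j'$ are independent. Each has mean $\mu=\theta\sum_xp_x\,h(j,x)$ and variance at most $1/m\le c$. When a power of $\mu$ is expanded, only terms in which the signs pair up have nonzero mean. Thus $\mathrm E[\mu^2]=\theta^2C\le c$ and $\mathrm E[\mu^4]\le3\,\mathrm E[\mu^2]^2$. It follows that $\mathrm E[Y_jY_j']=\mathrm E[\mu^2]=\theta^2C$ and
$$\mathrm{Var}[Y_jY_j']\le\mathrm E[(\mu^2+c)^2]-\mathrm E[\mu^2]^2\le2\,\mathrm E[\mu^2]^2+2c\,\mathrm E[\mu^2]+c^2\le5c^2 .$$
So the independent variables $C_j$ have mean $C$ and variance at most $5B^2$, and Lemma 1 applies. ∎

## E Proof of Theorem 4

**A maximal inequality.** We claim that for even $n\ge2$ and $t>0$,
$$\Pr\big[\exists\, i\ge n:\ |U_i-C|\ge t\big]\le2e^{-nt^2}.\tag{2}$$
Let $W=\frac2n\sum_{l=1}^{n/2}\mathbf 1\{x_{2l-1}=x_{2l}\}$, an average of $n/2$ independent indicators with mean $C$. Let $\mathcal G_i$ be generated by the histogram of $x_1,\dots,x_i$ together with $x_{i+1},x_{i+2},\dots$. These $\sigma$-fields decrease with $i$.

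Given $\mathcal G_i$, the first $i$ samples are in uniformly random order, so any two of them collide with probability $U_i$. Hence $U_i=\mathrm E[W\mid\mathcal G_i]$ for $i\ge n$, and Jensen's inequality gives $e^{\lambda(U_i-C)}\le\mathrm E[e^{\lambda(W-C)}\mid\mathcal G_i]$. By the inequalities of Doob and Hoeffding, with $\lambda=2nt$,
$$\Pr[\exists\, i\ge n:\ U_i-C\ge t]\le e^{-\lambda t}\,\mathrm E[e^{\lambda(W-C)}]\le e^{-\lambda t+\lambda^2/(4n)}=e^{-nt^2}.$$
The same argument applies to $C-U_i$, which proves (2).

**No false rejection.** Let $\ell\ge1$ and $2^\ell\le i<2^{\ell+1}$. Since $\log\log2>-0.4$ and $2.1<0.72\log20.8<2.2$,
$$2^\ell\tau_i^2\ge5.12\Big(\log\ell+1.7+0.72\log\frac1\delta\Big)\ge\log\frac{4\ell^2}\delta .$$
Apply (2) with $n=2^\ell$ and $nt^2=\log(4\ell^2/\delta)$, and sum over $\ell$. Except with probability at most $\sum_\ell\delta/(2\ell^2)<\delta$,
$$|U_i-C|\le\tau_i\quad\text{for all }i\ge2.\tag{3}$$
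If $C=c_0$ and (3) holds, the algorithm never rejects.

**Stopping time.** If $|C-c_0|\ge\varepsilon$ and (3) holds, the algorithm has rejected by any time $i$ with $2\tau_i<\varepsilon$. Let $\Lambda=\log\log\frac{16}\varepsilon+\log\frac1\delta\ge1$ and $i=\lceil250\Lambda/\varepsilon^2\rceil$. Then
$$\log i\le\log\Lambda+3\log\frac{16}\varepsilon\le4e^\Lambda .$$
The numerator under the square root in $\tau_i$ is therefore at most $(\Lambda+\log4)+(2.2+\Lambda)\le6\Lambda$. This gives $4\tau_i^2\le246\Lambda/i<\varepsilon^2$. ∎

## F Technical tools

### F.1 Hoeffding's inequality

If $W$ is the average of $d$ independent random variables with values in $[0,1]$, then for all real $\lambda$ and all $t>0$ (Hoeffding, 1963),
$$\mathrm E[e^{\lambda(W-\mathrm E W)}]\le e^{\lambda^2/(8d)},\qquad\Pr[W-\mathrm EW\ge t]\le e^{-2dt^2}.$$
In particular, the average of $r$ independent uniform signs exceeds $\theta$ in absolute value with probability at most $2e^{-r\theta^2/2}$.

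### F.2 Median of means

The following lemma is standard (see Alon, Matias and Szegedy, 1999).

**Lemma 1.** *If $C_1,\dots,C_g$ are independent with mean $C$ and variance at most $5B^2$, then their median of means is within $\eta B$ of $C$ with probability at least $1-\delta$.*

*Proof.* A block average has variance at most $5B^2/b\le\eta^2B^2/4$. By Chebyshev's inequality, it misses $C$ by more than $\eta B$ with probability at most $\frac14$. The median can miss only if at least half of the $a$ blocks do. By Hoeffding's inequality, this has probability at most $e^{-a/8}\le\delta$. ∎

### F.3 Doob's inequality

If $Z\ge0$ is integrable, $\mathcal G_n\supseteq\mathcal G_{n+1}\supseteq\cdots$ are $\sigma$-fields and $u>0$, then
$$\Pr\big[\exists\, i\ge n:\ \mathrm E[Z\mid\mathcal G_i]\ge u\big]\le\frac{\mathrm E[Z]}u .$$
This is the usual maximal inequality (Durrett, 2019, Theorem 4.4.2), applied to the martingale $\mathrm E[Z\mid\mathcal G_M],\mathrm E[Z\mid\mathcal G_{M-1}],\dots,\mathrm E[Z\mid\mathcal G_n]$ with $M\to\infty$.
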